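# Convergence of Q-learning Dynamics against Gradient Ascent

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient ascent and ϵ-greedy Q-learning can each fail to converge in self-play. We ask what happens when they play each other. From an optimistic start, the Q-learner's values remain tied forever, and the two learners together carry out an interior-point method. In every finite zero-sum game, the current strategies of greedy infinitesimal Q-learning and gradient ascent converge to a Nash equilibrium, whatever the ratio of their learning rates. The value error is asymptotic to a constant times $e^{-t/s}$, where $s$ is the number of actions that the Q-learner can use in equilibrium, and the Q-learner selects the analytic center of its minimax strategies. In generic games, convergence survives a small constant exploration rate. We also prove a polynomial rate for the sampled algorithms, and determine which 2×2 games without a pure equilibrium always lead the pair to Nash.

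## 1. Introduction

Q-learning (Watkins & Dayan, 1992) estimates the value of each action and usually takes the one that looks best. Infinitesimal Gradient Ascent, or IGA (Singh et al., 2000), keeps a mixed strategy and moves it uphill. Two IGA players can orbit a mixed equilibrium forever, a defect that motivated variable learning rates (Bowling & Veloso, 2002). Wunder et al. (2010) cataloged the self-play of IQL-ϵ, the infinitesimal version of ϵ-greedy Q-learning, and found persistent oscillation there too. They compared the two algorithms, but each played only against a copy of itself.

This paper puts one algorithm on each side of the game. Our starting point is the *sliding greedy update* of Wunder et al., in which two tied and falling values are played in inverse proportion to their rates of descent. A similar frequency law appears in the aspiration model of Gilboa & Schmeidler (1996), and sliding is central to the analysis of collusion by Banchio & Mantegazza (2022). We observe that a gradient opponent experiences these frequencies as a logarithmic barrier. In a zero-sum game the pair therefore runs a continuous version of the method of centers for linear programming (Huard, 1967). The barrier keeps the Q-values optimistic, and the optimism keeps the barrier in place.

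Earlier convergence results for zero-sum games rely on other mechanisms. Leslie & Collins (2005) smooth the action choice and divide each update by the probability of the action. Arslantas et al. (2023) allow different best-response-type learners to meet, and list gradient learners as a future direction. Gradient methods have guarantees against an exact best responder (Lockhart et al., 2019) or with separated time scales (Daskalakis et al., 2020). The optimistic gradient method converges exponentially, at a game-dependent rate (Wei et al., 2021). Best-response dynamics have a game-independent rate (Hofbauer & Sorin, 2006), but they need exact best responses, and what converges is an average of past play.

Here the current strategies converge, the exponent depends on the game only through a support size, and neither update rule is modified. The Q-learner sees only its own rewards and may be the slower learner by any factor. We know of no earlier convergence theorem for this pairing.

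Section 2 defines the dynamics. Section 3 treats 2×2 games without a pure equilibrium. Section 4 contains the main results, for zero-sum games of any size. Section 5 turns to the sampled algorithms.

## 2. Cross-play as a Dynamical System

The row player RP has $k\ge2$ actions and reward matrix $A\in[0,1]^{k\times m}$. The column player CP has reward matrix $-B$. Their mixed strategies are $p$ and $q$, and $\Delta$ is CP's simplex. We write $A_a$ for row $a$, $r_a(q)=A_a\cdot q$ for its expected reward, and $|\cdot|$ for the Euclidean norm.

### 2.1. The Value-based Player (IQL-ϵ)

RP uses one-state Q-learning with learning rate $\alpha$, discount $\gamma\in[0,1)$ and exploration rate $\epsilon\in[0,1)$. Put

$$X_a=(1-\gamma)Q_a,\qquad u=\max_aX_a,\qquad g=\frac{\gamma}{1-\gamma},\qquad \eta=\frac\epsilon k .$$

One unit of time is $1/(\alpha(1-\gamma))$ rounds. The infinitesimal dynamics (Gomes & Kowalczyk, 2009; Wunder et al., 2010) are

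$$\dot X_a=p_a\,[\,r_a(q)-X_a+g(u-X_a)\,].\tag{1}$$

Here $p_a\ge\eta$ for all $a$, and $p_a=\eta$ whenever $X_a<u$. Tied greedy actions may share the remaining probability in any way.

### 2.2. The Policy-search Player (IGA)

CP follows its projected gradient at relative speed $\beta>0$. In variational form,

$$\beta\,p\cdot B(q-y)\le \dot q\cdot(y-q)\qquad\text{for all }y\in\Delta.\tag{2}$$

A *solution* is a Lipschitz path $(X,q)$, with $q\in\Delta$, and a measurable $p$ that satisfy (1) and (2) almost everywhere. Solutions exist from every start (Aubin & Cellina, 1984). Statements about derivatives are understood to hold almost everywhere. Taking $y=q(t\pm h)$ in (2) and letting $h\to0$ gives

$$|\dot q|^2=-\beta\,p\cdot B\dot q.\tag{3}$$

A start is *optimistic* if all $X_a(0)$ equal a common number $u_0>\max_ar_a(q(0))$. Any $u_0>1$ qualifies. Sections 3 and 4 assume such a start.

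### 2.3. Sliding Greedy Update with Many Actions

Call $d_a=u-r_a(q)$ the *deficit* of action $a$, and let $\tau=-\dot u$.

**Lemma 1** *On an interval where all deficits are positive, $p_ad_a=\tau$ whenever $X_a=u$. If $X_a=u$ initially and $\tau\ge\eta d_a$ throughout, then $X_a=u$ throughout.*

**Proof** The Lipschitz function $u-X_a\ge0$ has derivative zero almost everywhere on its zero set. With (1), this gives the first claim. Where the function is positive, its derivative is $-\tau+\eta d_a-\eta(1+g)(u-X_a)\le0$, which gives the second. □

When all values are tied, Lemma 1 yields the *sliding system*

$$\dot u=-\tau,\qquad \tau=\Big(\sum_a\frac1{d_a}\Big)^{-1},\qquad p_a=\frac{\tau}{d_a},\tag{4}$$

together with (2). This is a projected differential equation with a locally Lipschitz field. It has a unique solution, which continues until some deficit reaches zero (Brezis, 1973).

**Lemma 2** *Suppose the sliding solution exists on $[0,T]$ and has $p_a>\eta$ there for all $a$. Then every solution of (1) and (2) from the same start coincides with it on $[0,T]$.*

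**Proof** Suppose the two agree up to time $t_1<T$. Let $\bar\tau=(\sum_a1/d_a)^{-1}$, evaluated along the general solution. For a short time after $t_1$, its deficits are positive and $\bar\tau/d_a>\eta$. If $\tau<\bar\tau$, then $p_a\le\max(\eta,\tau/d_a)<\bar\tau/d_a$ for every $a$, contradicting $\sum_ap_a=1$. So $\tau\ge\bar\tau>\eta d_a$, and all values stay tied by Lemma 1. The solution thus obeys (4), and the agreement extends past $t_1$. □

For $\epsilon=0$ the condition $p_a>\eta$ is automatic.

## 3. Classes of 2-player 2-action Games

Table 1 summarizes the results of the paper.

*Table 1. Optimistic Q-learning against gradient ascent.*

| Games | Exploration | Behavior | Theorem |
|---|---|---|---|
| Subclass 1, slopes of opposite sign | zero or small | converges to Nash | 1 |
| Subclass 1, slopes of equal sign | zero | RP can lock in more than Nash | 1 |
| All zero-sum | zero | converges at rate $e^{-t/s}$ | 2, 3 |
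| Generic zero-sum | small constant | rate $e^{-(1-O(\epsilon))t/s}$ | 4 |
| All zero-sum, sampled play | zero or decaying | polynomial rate | 5 |

Subclass 1 of Wunder et al. consists of the 2×2 games whose only equilibrium is fully mixed. Such a game is in Subclass 1b if some pure outcome pays both players more than the equilibrium, and in Subclass 1a otherwise.

Let $p^*$ and $q^*$ be the equilibrium probabilities of the first actions, let $v$ be RP's equilibrium payoff, and put $z=q_1-q^*$ and $w=u-v$. Then $r_a=v+\lambda_az$ for two *slopes* $\lambda_1\ne\lambda_2$.

Assume for the moment that each player's payoffs are distinct. If the slopes have the same sign, one column pays RP more than $v$ in both rows. One of those rows pays CP more than its equilibrium payoff, so the game is in Subclass 1b. The slopes therefore have opposite signs throughout Subclass 1a.

**Theorem 1** *Consider a game in Subclass 1. If $\lambda_1\lambda_2<0$, then for every $\beta$, every optimistic start and all sufficiently small $\epsilon\ge0$, the strategies converge to the Nash equilibrium. If $\lambda_1\lambda_2>0$ and $\epsilon=0$, there are optimistic starts from which, for all small $\beta$, play settles on a pure outcome that pays RP more than $v$.*

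**Proof** Label the rows so that $\lambda_1>\lambda_2$. As there is no pure equilibrium, IGA reads $\dot z=-b(p_1-p^*)$, stopped at the endpoints, where $b$ is a positive multiple of $\beta$.

Suppose $\lambda_1>0>\lambda_2$. The positive weights $\omega_1=(1-p^*)/\lambda_1$ and $\omega_2=p^*/|\lambda_2|$ satisfy $\sum_a\omega_ap_a\lambda_a=p_1-p^*$. Along the sliding solution,

$$\frac{d}{dt}\sum_a\omega_a\log d_a=-\sum_a\omega_ap_a-\frac{\dot z\,(p_1-p^*)}{\tau}\ge-\max_a\omega_a .$$

The deficits are bounded above, so none reaches zero in finite time, and sliding lasts forever. Positive deficits give $w>|z|\min_a|\lambda_a|$.

The function $V=(\omega_1+\omega_2)w+z^2/2b$ is therefore at most a constant times $w$. It satisfies

$$\dot V\le-\sum_a\omega_ap_a(w-\lambda_az)-z(p_1-p^*)=-w\sum_a\omega_ap_a .$$

Hence $w$, $z$ and both deficits tend to zero. Eventually $q$ is interior, and then

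$$\frac{d}{dt}\log\frac{p_1}{p_2}=p_1-p_2-b(p_1-p^*)\Big(\frac{\lambda_1}{d_1}+\frac{|\lambda_2|}{d_2}\Big).$$

The last factor tends to infinity, so $p_1\to p^*$. In particular $\inf_{t,a}p_a(t)>0$, and Lemma 2 applies for all small $\epsilon$.

For slopes of equal sign, relabel so that $\lambda_1>\lambda_2>0$, and take $z(0)<0$. When $b=0$, $w$ decreases to $\lambda_2z(0)<0$. So for small $b$ the sliding solution reaches $w<0$. While sliding continues, $\lambda_2z<w$ keeps $z$ negative and keeps $d_1-d_2=(\lambda_1-\lambda_2)|z|$ away from zero.

If sliding lasted forever, the Lipschitz function $d_2\le2\tau$ would be integrable and would tend to zero. Then $p_1\to0$ and $\dot z\to bp^*$, contradicting $z<0$. So $d_2$ reaches zero in finite time, with $d_1>0$.

Just after that time, $X_1-X_2$ decreases wherever it is positive, so $X_2=u$. Either $p_1=0$ or $p_1d_1=p_2d_2$, so $p_1$ is small and $\dot z>0$. The equation $\dot d_2=-p_2d_2-\lambda_2\dot z$ now makes $d_2$ negative, which forces $p_1=0$. From then on $X_1$ is frozen, $X_2$ rises, $z$ is nondecreasing and $d_2$ stays negative. Play ends at row 2 and column 1, where RP earns $v+\lambda_2(1-q^*)$. □

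Both cases occur in the Spoiled Child game, for which Wunder et al. report oscillation in self-play. A Q-learning parent and an IGA child converge to Nash. A greedy Q-learning child can lead an IGA parent to the cooperative outcome.

## 4. Analysis of Convergence in Zero-sum Games

From now on $B=A$. Let $v$ be the value of the game, and let $P$ and $K$ be the sets of minimax strategies of RP and CP. Call an action of RP *essential* if some strategy in $P$ uses it. Let $E$ be the set of essential actions, and put

$$s=|E|,\qquad w=u-v,\qquad \nu=\sum_{a\notin E}p_a,\qquad f(q)=\max_ar_a(q)-v .$$

Thus $f(q)\ge0$ is the amount by which $q$ can be exploited. Every essential action has $r_a=v$ on $K$. The *analytic center* $p^c$ is the unique maximizer of $\prod_{a\in E}p_a$ over $P$.

We use two classical facts.

- **Strict complementarity** (Goldman & Tucker, 1956). There are $q^\circ\in K$ and $\sigma>0$ with $r_a(q^\circ)\le v-\sigma$ for all $a\notin E$.
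- **Error bound** (Hoffman, 1952). There is $H>0$ with $|q-\hat q|\le Hf(q)$ for all $q\in\Delta$, where $\hat q$ is the point of $K$ nearest to $q$.

Put $C_1=1+\sqrt m\,H$. The letters $c$ and $C$ denote positive constants that may depend on the game, $\beta$, $\gamma$ and the start, but not on time or $\epsilon$. We write $x\asymp y$ for $cy\le x\le Cy$.

### 4.1. The Barrier

Under (4), CP's gradient is

$$-A^{\top}p=\tau\,\nabla_q\sum_a\log(u-r_a(q)).$$

So CP climbs the logarithmic barrier of the linear program "minimize $u$ subject to $r_a(q)\le u$ for all $a$", while RP lowers $u$.

**Theorem 2** *Let $\epsilon=0$. In every zero-sum game the solution is unique, slides forever, and satisfies*

$$0\le f(q(t))<w(t)\le\frac{k\,w(0)+1/\beta}{t+k}.$$

**Proof** Along the sliding solution, (3) gives

$$\frac{d}{dt}\sum_a\log d_a=\sum_a\frac{-\tau-A_a\cdot\dot q}{d_a}=-1+\frac{|\dot q|^2}{\beta\tau}.\tag{5}$$

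Thus $e^t\prod_ad_a$ is nondecreasing. Each deficit is at most $u_0$, so none reaches zero in finite time. Lemma 2 gives uniqueness, and positive deficits mean that $f(q)<w$.

By (4), $p\cdot Aq=u-k\tau$. For $y\in K$, inequality (2) therefore gives

$$\frac{d}{dt}\Big[kw+\frac{|q-y|^2}{2\beta}\Big]\le-k\tau-p\cdot A(q-y)=-w-(v-p\cdot Ay)\le-w.\tag{6}$$

Integrate, and use that $w$ decreases and $|q-y|^2\le2$. □

### 4.2. The Exact Rate and the Selected Equilibrium

The next lemma holds for every $\epsilon$.

**Lemma 3** *If all deficits are positive, then $d_a\le C_1w$ for $a\in E$. If also $X_a=u$ for all $a\in E$, then*

$$1-\frac{s\tau}{w}\le C_1\nu+\frac{H}{\beta}|\dot q|.\tag{7}$$

**Proof** Since $f(q)<w$, we have $|q-\hat q|\le Hw$. Hence $|r_a(q)-r_a(\hat q)|\le(C_1-1)w$ for all $a$. For $a\in E$ this difference equals $w-d_a$, which proves the first claim. For the second, use (2) with $y=\hat q$, and $p_ad_a=\tau$ on $E$:

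$$\frac{Hw}{\beta}|\dot q|\ge p\cdot A(q-\hat q)\ge(1-\nu)w-s\tau-\nu(C_1-1)w .\qquad\square$$

**Theorem 3** *Let $\epsilon=0$. For every zero-sum game, every $\beta>0$ and every optimistic start:*

1. *$e^{t/s}w(t)$ converges to a finite positive limit.*
2. *$q(t)$ converges to some $q_\infty\in K$, and $|q(t)-q_\infty|=O(e^{-t/s})$.*
3. *$p(t)$ converges to $p^c$, and $\min_{y\in\Delta}p(t)\cdot Ay\ge v-O(e^{-t/s})$.*
4. *$f(q(t))/w(t)\to1-1/(s\max_ap^c_a)$.*

By item 4, the exponent is also exact for CP's exploitability unless $p^c$ is uniform on $E$.

**Proof** *The value.* Taking $y=q^\circ$ in (6) shows that $\int_0^\infty\nu<\infty$. Also $\int_0^\infty\tau=w(0)$. Define

$$\Psi=t+s\log w,\qquad J(t)=\int_0^t\frac{|\dot q|^2}{\beta\tau}.$$

The left side of (7) is $\dot\Psi$. By the arithmetic-geometric mean inequality,

$$\dot\Psi\le C_1\nu+\tfrac12\dot J+\frac{H^2}{2\beta}\tau,\tag{8}$$

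so $\Psi\le J/2+C$. On the other hand, integrating (5) gives

$$J-\Psi=\text{const}+\sum_{a\in E}\log\frac{d_a}{w}+\sum_{a\notin E}\log d_a.\tag{9}$$

Every term on the right is bounded above. Hence $0\le J\le\Psi+C\le J/2+2C$, so $J$ and $\Psi$ are bounded. Every term in (9) is then bounded below too, which means that

$$d_a\asymp w\ \ (a\in E),\qquad d_a\asymp1\ \ (a\notin E),\qquad\tau\asymp w.\tag{10}$$

By (8), the bounded function $\Psi$ has its derivative bounded above by an integrable function. So $\Psi$ converges, proving item 1.

*CP's speed.* We show that $|\dot q|\le C\tau$ for large $t$. Use $\rho=u_0-u$ as the time variable, with primes for its derivatives. Put $F=\sum_aA_a/d_a$ and $x_a=A_a\cdot q'$. Then $q$ and $F$ are locally Lipschitz in $\rho$, we have $d_a'=-(1+x_a)$, and (2) becomes

$$(q'+\beta F)\cdot(y-q)\ge0\qquad\text{for all }y\in\Delta.\tag{11}$$

Let $\delta=q(\rho+h)-q(\rho)$. Adding (11) at the two times, each tested against the other point, gives

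$$\delta\cdot\delta'\le-\beta\,\delta\cdot(F(\rho+h)-F(\rho)).$$

Integrate, divide by $h^2$, and let $h\to0$. By dominated convergence, at any points of differentiability $\rho_1<\rho_2$,

$$|q'(\rho_2)|^2\le|q'(\rho_1)|^2-2\beta\int_{\rho_1}^{\rho_2}\sum_a\frac{x_a(1+x_a)}{d_a^2}\,d\rho.\tag{12}$$

We claim that the integrand is nonnegative whenever $|q'|$ exceeds some constant $C_2$. Let $S$ be the support of $q$, and let $\pi_S$ project orthogonally onto the vectors that are supported on $S$ and sum to zero. The derivative $q'$ lies in this subspace, so (11) gives $q'=-\beta\pi_SF$.

By (10), $q'$ is therefore within a bounded distance of $\operatorname{span}\{\pi_SA_a:a\in E\}$. On that span, $\zeta\mapsto\max_{a\in E}|A_a\cdot\zeta|$ is a norm. There are finitely many supports, so

$$\max_{a\in E}|x_a|\ge c|q'|-C .$$

Every term of the integrand is at least $-1/(4d_a^2)\ge-C/w^2$. When $|q'|$ is large, the term for the maximizing $a\in E$ is at least $(x_a^2-|x_a|)/(C_1w)^2$ and outweighs the rest. This proves the claim.

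It follows that $|q'(\rho_2)|\le\max(|q'(\rho_1)|,C_2)$. Indeed, if $|q'|>C_2$ throughout the interval, apply (12) directly. Otherwise, apply (12) from points with $|q'|\le C_2$ that approach the supremum of such points in the interval, and use that the integrand is locally bounded.

So $|\dot q|\le C\tau$ for large $t$. Hence $q$ converges and $|q-q_\infty|\le C\int_t^\infty\tau=Cw$. Since $f(q)<w$, this proves item 2.

*RP's strategy.* By (2), for every $y\in\Delta$ and all large $t$,

$$p\cdot Ay\ge u-k\tau-\sqrt2\,|\dot q|/\beta\ge v-Cw .$$

So every limit point $\bar p$ of $p(t)$ lies in $P$, and by (10) it is positive on $E$. For any $\tilde p\in P$,

$$\sum_{a\in E}\frac{\tilde p_a}{p_a}=\frac{u-\tilde p\cdot Aq}{\tau}\le\frac w\tau.\tag{13}$$

Both $\nu$ and $|\dot q|$ are $O(w)$, so (7) gives $\limsup w/\tau\le s$. Thus $\sum_{a\in E}\tilde p_a/\bar p_a\le s$. As in the classical argument for the limit of the central path (McLinden, 1980), the arithmetic-geometric mean inequality now gives $\prod_E\tilde p_a\le\prod_E\bar p_a$. Hence $\bar p=p^c$, proving item 3.

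Taking $\tilde p=p^c$ in (13) gives $\liminf w/\tau\ge s$. Therefore $d_a/w\to1/(sp^c_a)$ on $E$. Since $f(q)=w-\min_ad_a$, item 4 follows. □

### 4.3. Constant Exploration

With $\epsilon>0$, inessential actions are eventually played more often than (4) prescribes, and their values leave the tie. The essential actions can still maintain the barrier. The first hypothesis below holds for an open dense set of matrices (Bohnenblust et al., 1950).

**Theorem 4** *Suppose that $K$ is a single point, or that $s=k$. For every $\beta$ and every optimistic start there is $\epsilon_0>0$ such that, for $0<\epsilon<\epsilon_0$, every solution satisfies*

$$0\le f(q(t))<w(t)\le Ce^{-(1-C\epsilon)t/s}.$$

*CP's strategy converges to a point $q_\infty\in K$. Every limit point of $\int_t^{t+1}p$ forms, with $q_\infty$, an equilibrium of the game in which RP must give each action probability at least $\eta$.*

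In particular, exploration does not bias the limit of CP's strategy or of RP's greedy value.

**Proof** If $s=k$, Theorem 3 gives $\inf_{t,a}p_a(t)>0$ along the sliding solution, and Lemma 2 finishes the proof.

Let $K=\{q^\circ\}$. Put $\Phi=\sum_{a\in E}\log(d_a/w)$ and $L=s\log(2s)$. Along the sliding solution, $d_a/w\to1/(sp_a^c)\ge1/s$ on $E$. So we can fix $T$ with $\Phi(T)>-L$ and with $w(T)$ as small as we need. By Lemma 2, for small $\epsilon$ every solution follows the sliding solution until $T$.

Let $[T,T')$ be the maximal interval on which all deficits are positive and $\Phi>-L-1$. On it, $w$ decreases and $|q-q^\circ|\le Hw$. For small $w(T)$, this and Lemma 3 give

$$d_a\ge\sigma/2\ \ (a\notin E),\qquad c_1w\le d_a\le C_1w\ \ (a\in E),\qquad c_1=e^{-L-1}C_1^{1-s}.$$

Some greedy action has $p_a\ge1/k$, so $\tau\ge\min_ad_a/k\ge c_1w/k$. If $\eta\le c_1/(kC_1)$, Lemma 1 keeps all essential actions tied. Consequently $\tau\asymp w$, $\nu\le\epsilon+Cw$, and (7) holds. Computing as in (5),

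$$\dot\Phi\ge-1-\frac1\tau\sum_{a\in E}p_aA_a\cdot\dot q\ \ge\ -1+\frac{|\dot q|}{\tau}\Big(\frac{|\dot q|}{\beta}-\sqrt m\,\nu\Big).\tag{14}$$

Make $w(T)$ and $\epsilon$ so small that $C_1\nu\le1/8$ and $\tau<\beta/(32H^2)$. Wherever $\Phi<-L$, some essential action has $\tau\le d_a<w/(2s)$. Then (7) gives $|\dot q|\ge\beta/(4H)$. Since $\sqrt m\,\nu\le1/(8H)$, inequality (14) gives $\dot\Phi>0$.

Thus $\Phi\ge-L$ throughout the interval. As $\dot w\ge-Cw$, no deficit reaches zero in finite time, so $T'=\infty$. As $\dot w\le-cw$, both $w$ and $|q-q^\circ|$ decay exponentially.

To find the exponent, multiply (14) by $w$ and integrate over $[t,t+1]$. The function $\Phi$ is bounded, so integration by parts gives $\int w\dot\Phi\le Cw(t)$. Writing $I=\int_t^{t+1}|\dot q|$, we obtain

$$I^2\le\int_t^{t+1}|\dot q|^2\le Cw(t)+C(\epsilon+w(t))I .$$

Hence $I\le C(\epsilon+\sqrt{w(t)})$. Integrating (7) now gives

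$$s\log\frac{w(t)}{w(t+1)}\ge1-C\epsilon-C\sqrt{w(t)} .$$

The last term is summable over $t=T,T+1,\dots$, which proves the rate.

Eventually $\tau<\eta\sigma/2$, so Lemma 1 forces $p_a=\eta$ for $a\notin E$. Then $p$ is a constrained best response to $q^\circ$. Finally, integrating (2) and using the convergence of $q$ gives $\limsup\int_t^{t+1}p\cdot A(q^\circ-y)\le0$ for all $y\in\Delta$. So $q^\circ$ is a best response to every limit point. □

## 5. Comparison with the Sampled Algorithms

A real Q-learner takes one action per round and receives a noisy reward. Bad luck might push a value below $v$ and destroy the barrier. We show that with suitable learning rates, optimism decays more slowly than noise. For a single agent, optimistic initialization was used to replace exploration by Even-Dar & Mansour (2001).

Number the rounds $n=n_0,n_0+1,\dots$, and let $h_n=\theta/n$. RP chooses $a_n$ by the $\epsilon_n$-greedy rule, with $0\le\epsilon_n\le n^{-1/3}$ and any tie-breaking. It receives $R_n\in[0,1]$, and CP receives a vector $G_n$ of uniformly bounded norm. Given the past and $a_n$, their means are $r_{a_n}(q_n)$ and $A_{a_n}$. The updates are

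$$X_{n+1}(a_n)=X_n(a_n)+h_n[R_n-X_n(a_n)+g(u_n-X_n(a_n))],$$
$$q_{n+1}=\operatorname{proj}_\Delta(q_n-\beta h_nG_n),$$

with the other values unchanged. The first is ordinary Q-learning with $\alpha_n=h_n/(1-\gamma)$.

**Theorem 5** *Fix a zero-sum game, $\beta>0$, $0<\theta<1/6$, and initial values $X(a)$ that all exceed $v$. With probability tending to 1 as $n_0\to\infty$, the following all hold:*

1. *$v<X_n(a)\le v+O(n^{-\theta/s})$ for every $a$.*
2. *$q_n$ converges to a point of $K$, and $f(q_n)=O(n^{-\theta/s})$.*
3. *Every limit point of RP's empirical action frequencies lies in $P$.*

**Proof** Take $n_0$ large enough that $\alpha_n\le1$, so the values stay bounded. Let $a_n^*$ be the greedy action chosen by the tie-breaking rule. Put $w_n=u_n-v$ and $\mu_n=\min_aX_n(a)-v$. Constants in the first two steps do not depend on $n_0$.

*Noise.* Define $\xi_n(a)$ by

$$X_{n+1}(a)-X_n(a)=h_n\mathbf 1\{a=a_n^*\}(r_a(q_n)-u_n)+\xi_n(a).\tag{15}$$

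Projection is nonexpansive, so for $y\in\Delta$,

$$\frac{|q_{n+1}-y|^2-|q_n-y|^2}{2\beta}\le-h_nA_{a_n^*}\cdot(q_n-y)+\chi_n(y),\tag{16}$$

where $\chi_n(y)=h_n(A_{a_n^*}-G_n)\cdot(q_n-y)+\beta h_n^2|G_n|^2/2$ is affine in $y$.

Consider the finitely many sequences $\xi_n(a)$, $\chi_n(\hat q_n)$, and $\chi_n(y)$ for vertices $y$. Each is $O(1/n)$ and has conditional mean $O(n^{-4/3})$. Fix $\kappa$ with $2\theta<\kappa<1/3$. Put $i^+=i+\lceil i^{2/3}\rceil$ and $e_i=i^{-1/3-\kappa}$, and call $[i,i^+)$ a *block*.

By the maximal Azuma inequality, outside an event of probability at most

$$C\sum_{i\ge n_0}\exp(-c\,i^{2/3-2\kappa}),$$

each sequence sums to at most $e_i$ in absolute value over every subinterval of every block $[i,i^+)$. We work outside this event.

The sum of the $e_j$ over consecutive blocks from $i$ onward is at most $Ci^{-\kappa}$. So all these series converge, and their partial sums from $i$ are $O(i^{-\kappa})$. We write "noise" for fixed linear combinations of their terms.

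*Optimism persists.* Partition the rounds into consecutive blocks. In the block starting at $i$, let $\ell=\sum h_n=O(i^{-1/3})$. After the last round in which an action is greedy, its value changes only by noise. Hence

$$\mu_n\ge\min\Big(\mu_i,\ \min_{i\le j\le n}w_j\Big)-Ce_i\qquad(i\le n\le i^+).\tag{17}$$

There are two lower bounds for $w_n$ in the block:

$$w_n\ge w_i-C\ell,\qquad w_n\ge\mu_i-\ell\,(\mu_i-f(q_i))_+-Ce_i.\tag{18}$$

The first is immediate. For the second, let $a$ be a best response to $q_i$, so that $r_a(q_n)\ge v+f(q_i)-C\ell$ in the block. Whenever $X_n(a)<v+\mu_i$, the drift in (15) is at least $-h_n[(\mu_i-f(q_i))_++C\ell]$. Sum from the last round in which $X(a)\ge v+\mu_i$, and use $h_i+\ell^2=O(e_i)$ and $u_n\ge X_n(a)$.

If $\mu_i\ge0$, then (17) and (18) give $\mu_n\ge(1-\ell)\mu_i-Ce_i$ throughout the block. Since $1-\ell\ge(i/i^+)^\theta-Ci^{-2/3}$,

$$(i^+)^\theta\mu_{i^+}\ge i^\theta\mu_i-Ci^\theta e_i .$$

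The total loss over all blocks is $O(n_0^{\theta-\kappa})$, while $n_0^\theta\mu_{n_0}\to\infty$. For large $n_0$, induction therefore gives

$$\mu_n\ge n^{-\theta}\qquad\text{for all }n\ge n_0.\tag{19}$$

*The values stay nearly tied.* Let $V_n(y)=\sum_a(X_n(a)-v)+|q_n-y|^2/2\beta$. By (15) and (16),

$$V_{n+1}(y)\le V_n(y)+h_n(r_{a_n^*}(y)-u_n)+\text{noise}.\tag{20}$$

Taking $y=q^\circ$ shows that

$$\sum_nh_n\big(w_n+\mathbf 1\{a_n^*\notin E\}\big)<\infty.\tag{21}$$

Put $D_n=|q_n-\hat q_n|^2/2\beta$ and $Z_n=\sum_a(X_n(a)-v)+D_n$. Taking $y=\hat q_n$ gives $Z_{n+1}\le Z_n-h_nw_n+\text{noise}$.

Call the block starting at $i$ *tight* if $f(q_i)\le\mu_i$ and $w_i\le\mu_i+i^{-\kappa}$. In any other block, (17) and (18) show that $\mu$ falls by at most $Ce_i$. There are infinitely many tight blocks. Otherwise, for some large $i$ we would have $\mu_n\ge i^{-\theta}-Ci^{-\kappa}>0$ for all $n\ge i$, contradicting (21).

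Given a large $n$, let $i\le n$ be the start of the latest tight block. For $i\le j\le n$, we have $\mu_j\ge\mu_i-Ci^{-\kappa}\ge\mu_i/2$. By (19), $i^{-\kappa}\le\mu_i^2$. Tightness and the error bound then give $Z_i\le k\mu_i+C\mu_i^2$. Consequently

$$(Z_n-k\mu_n)+\sum_{j=i}^{n-1}h_jw_j\le C\mu_i^2\le4C\mu_n^2 .$$

Both terms on the left are nonnegative, so

$$\sum_a(X_n(a)-v-\mu_n)+D_n\le C\mu_n^2.\tag{22}$$

*The rate.* Let $W_n=\sum_{a\in E}(X_n(a)-v)+D_n$. By (22),

$$s\mu_n\le W_n\le s\mu_n+C\mu_n^2 .$$

Apply (15), and (16) with $y=\hat q_n$. Apart from noise, $W_n$ falls by at least $h_nw_n\ge h_n\mu_n$ when $a_n^*\in E$. Otherwise it rises by at most $Ch_n\sqrt{D_n}\le Ch_n\mu_n$. Hence

$$W_{n+1}\le(1-h_n/s+\delta_n)W_n+\text{noise},\qquad\delta_n=Ch_n(\mu_n+\mathbf 1\{a_n^*\notin E\}),$$

and $\delta_n$ is summable by (21).

Let $Y_n$ be $W_n$ plus the sum of this noise from round $n$ onward. By (19), $Y_n=W_n(1+O(n^{\theta-\kappa}))$. So for large $n$, $Y_n>0$ and $Y_{n+1}\le(1-h_n/s+\delta_n')Y_n$, with $\delta_n'$ summable. This gives $W_n=O(n^{-\theta/s})$, and (22) yields the rates in items 1 and 2.

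For each $y\in K$, (20) shows that $V_n(y)$ converges, and hence so does $|q_n-y|$. Choosing $y$ to be a limit point of $q_n$ proves that $q_n$ converges.

Finally, take $y$ to be a vertex in (20). Then $h_n(u_n-r_{a_n^*}(y))$ is bounded above by the terms of a convergent series. Since $h_n=\theta/n$, Kronecker's lemma shows that the running averages of $r_{a_n^*}(y)$ have lower limit at least $v$. Exploratory rounds almost surely have density zero, so item 3 follows. □

The threshold $v$ for the initial values cannot be lowered, because without exploration the smallest value never increases. The rate is slower than those of algorithms designed for last-iterate convergence (Cai et al., 2023; Fiegel et al., 2026). The second of these adds a logarithmic barrier deliberately. Here the barrier comes from the greedy rule itself.

## 6. Conclusion

We asked how infinitesimal Q-learning behaves against infinitesimal gradient ascent. In zero-sum games the two stabilize each other. The sliding update presents the gradient player with a barrier, and the gradient player's response keeps the update sliding. This determines both the exponent of convergence and the minimax strategy that the Q-learner selects.

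Our results on constant exploration require ϵ to be small in a way that depends on the game, the relative speed and the start. They leave open the degenerate games in which CP has several minimax strategies and RP has an inessential action. Stochastic games are a further question, since each state would lower its own barrier at its own rate.
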